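# The Cut-off and the Limits of Edge Universality in Random Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riser proved that the edge correlations of Gaussian random normal matrices converge to the error function law. We determine how far this extends to continuous potentials with a cut-off. We assume the Bernstein–Markov property and work at a soft point, near which the potential is analytic and strictly subharmonic and the free boundary is a nonsingular analytic arc. The law holds there if and only if the logarithm of the reproducing kernel, at one point of the adjacent component of the complement of the droplet, agrees with its potential theoretic value up to $o(\sqrt n)$.

We derive three lower bounds. If a straight wall parallel to an axis of the ellipse presses on a Gaussian droplet without flattening it, the error at every soft point has exact order $\log n/\sqrt n$, with a coefficient given by the harmonic measure of the wall. For another cut-off with the same potential and the same droplet, the law fails at every soft point. Without a cut-off, the law holds at the soft points of all potentials with a given concave modulus of continuity $\omega$ if and only if $\omega(\delta)\log\delta\to0$.

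**Contents.** 1 Introduction · 2 The Model, the Droplet and Known Facts · 3 The Flat Edge · 4 Two Identities for the Kernel · 5 The Excess Outside of the Droplet · 6 Correlation Functions at a Soft Point · 7 Lower Bounds for Models with a Cut-off · 8 Lower Bounds for Models without a Cut-off · A The Gaussian Potential on a Half-Plane

## 1 Introduction

Much of the interest in the normal matrix model comes from its relation to conformal maps, which goes back to P. Wiegmann and A. Zabrodin [21]. The eigenvalues have the joint density

$$\frac1{Z_n}\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^n e^{-nV(z_j)},\qquad z_1,\dots,z_n\in D,$$

and the potentials of that theory are

$$V(z)=\frac1{t_0}\Big(|z|^2-2\operatorname{Re}\sum_{k=1}^d t_kz^k\Big).\tag{1.1}$$

The closed set $D$ is the cut-off of P. Elbau and G. Felder [13], which is indispensable when $d>2$. For large $n$ the eigenvalues gather on a compact set, the droplet.

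R. Riser [18] treated the Gaussian case $d=2$, $D=\mathbb C$, where the droplet is an ellipse. He showed that the correlations on its boundary converge uniformly to determinants of the error function kernel. His definitions admit any closed cut-off, and he proposed to reach all potentials (1.1) through Gaussian approximation. S.-Y. Lee and R. Riser [16] then found that the Gaussian error is of order $n^{-1/2}$ and proportional to the curvature.

Y. Ameur, N.-G. Kang and N. Makarov [5] approached general potentials through Ward's equation. H. Hedenmalm and A. Wennman [14] proved the error function law when the boundary is a smooth Jordan curve along which the potential is analytic and strictly subharmonic. J. Cronvall and A. Wennman [12] extended it to finitely many such curves. For a single curve, C. Charlier [11] and Y. Ameur [2] obtained the correction of order $n^{-1/2}$. Radial models with a gap have an oscillating correction of the same order [3]. The statistics at a hard wall are studied in [20, 4, 12].

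Near a boundary point in the interior of $D$, every potential (1.1) looks Gaussian on the microscopic scale. One might therefore expect that a distant part of the model can affect neither the law nor the rate $n^{-1/2}$. We show that it can destroy both, and we measure the effect. All our results concern soft points (Definition 2.4) and models with the Bernstein–Markov property (Definition 2.2).

The deciding quantity is the excess $H_n=\log K_n-n\check V$, where $K_n$ is the reproducing kernel on the diagonal and $\check V$ is the equilibrium potential. The law holds at a soft point if and only if $H_n=o(\sqrt n)$ at a single point of the adjacent component $\Omega$ of the complement of the droplet (Theorem 6.5). No regularity is required of the rest of the boundary.

For Hölder potentials and Lipschitz cut-offs, which covers (1.1) on any compact Lipschitz domain, the error is $O(\log n/\sqrt n)$. This cannot be improved if $\partial\Omega$ contains an analytic piece of wall on which the droplet presses in a nondegenerate way. If $\partial\Omega$ consists of such walls, soft arcs and finitely many other points, and $\partial\bar\partial V=1$, then the density at a soft point is

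$$\rho_n(z_0)=\frac1{2\pi}+\frac{\partial_\nu\varpi(z_0)+o(1)}{4\sqrt{2\pi^3}}\,\frac{\log n}{\sqrt n}.$$

Here $\varpi$ is the harmonic measure of the walls and $\nu$ is the outer normal (Theorem 7.3). So a distant wall has a larger effect than the curvature at the point itself. This happens already for a Gaussian potential on a half-plane. With a thinner cut-off, the same potential has the same droplet but shows the *bulk* correlations at every soft point (Theorem 7.5). For $D=\mathbb C$ we find the optimal rate for each concave modulus of continuity, and the law holds for the whole class exactly under the Dini–Lipschitz condition (Theorem 8.1).

Chapter 2 contains the definitions and the results we quote. Chapter 3 treats a flat edge, where everything is explicit. In Chapter 4 we give two identities which are valid for every model and take the place of the Christoffel–Darboux type identities of [18]. In Chapter 5 we show that the excess is almost harmonic and find its boundary values. In Chapter 6 we prove that its normal derivative displaces the edge. The lower bounds follow in Chapters 7 and 8.

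## 2 The Model, the Droplet and Known Facts

We write $z=x+iy$ and $\Delta=\partial\bar\partial$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always taken sufficiently large.

### 2.1 Kernel and Correlation Functions

**Definition 2.1.** A *model* consists of a closed set $D\subset\mathbb C$ of positive area and a continuous function $V:D\to\mathbb R$, with $V(z)/\log|z|\to\infty$ if $D$ is unbounded.

Norms and inner products refer to $d\mu_n=1_De^{-nV}d^2z$. Let $\mathcal P_n$ be the space of polynomials of degree less than $n$, let $(p_k)$ be an orthonormal basis of it, and let $\Pi$ be the orthogonal projection onto it. We put

$$K_n(z,w)=\sum_k p_k(z)\overline{p_k(w)},\qquad K_n(z)=K_n(z,z)=\max_{p\in\mathcal P_n,\ \|p\|=1}|p(z)|^2 .$$

The density is $\rho_n=K_ne^{-nV}/n$. The correlation functions are $R_n^{(m)}=\det(K_n(z_j,z_l))_{j,l=1}^m\prod_je^{-nV(z_j)}$.

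### 2.2 Droplet and Excess

We use three known results.

**(F1)** [19, Theorems I.1.3 and I.3.3] There is a unique probability measure $\sigma$ of finite logarithmic energy and compact support in $D$ with the following property. For some constant $\ell$, the function $\check V(z)=\ell+\int\log|z-w|^2d\sigma(w)$ satisfies $\check V\le V$ quasi-everywhere on $D$ and $\check V\ge V$ on $\operatorname{supp}\sigma$.

**(F2)** [19, Theorem III.2.1] If $p\in\mathcal P_n$ and $|p|^2\le Me^{nV}$ on $\operatorname{supp}\sigma$, then $|p|^2\le Me^{n\check V}$ on $\mathbb C$.

**(F3)** [17] If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(z_1)>-\infty$, there is an entire function $f$ with $f(z_1)=1$ and $\int|f|^2e^{-\varphi}(1+|z-z_1|^2)^{-2}d^2z\le Ce^{-\varphi(z_1)}$. The constant $C$ is absolute.

**Definition 2.2.** The *droplet* is the compact set $S=\{z\in D:\check V(z)\ge V(z)\}$. The *excess* is

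$$H_n(z)=\log K_n(z)-n\check V(z),\qquad z\in\mathbb C .$$

A model is *regular* if $\sup_{\mathbb C}H_n\le o(n)$. This is the form of the Bernstein–Markov property that we need.

**Proposition 2.3.** *In every model, $H_n\ge-C$ on compact sets.*

*Proof.* Apply (F3) with $\varphi=(n-1)\check V$. Since $\check V\le\log(1+|z|^2)+C$, the function $f$ belongs to $\mathcal P_n$. For $z_1$ in a compact set we have $e^{-nV}\le Ce^{-\varphi}(1+|z-z_1|^2)^{-2}$ almost everywhere on $D$. Hence $K_n(z_1)\ge\|f\|^{-2}\ge ce^{(n-1)\check V(z_1)}$. ∎

### 2.3 Soft Points and Charts

**Definition 2.4.** An interior point $z_0$ of $D$ is *soft* if, near $z_0$, the potential is real-analytic with $\Delta V>0$ and $S$ is the closed region on one side of a nonsingular analytic arc through $z_0$. With $\nu$ the outer unit normal, we put

$$\widehat R_n^{(m)}(a_1,\dots,a_m)=\frac{R_n^{(m)}(z_1,\dots,z_m)}{(n\Delta V(z_0))^m},\qquad z_j=z_0+\frac{a_j\nu}{\sqrt{n\Delta V(z_0)}} .$$

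For $s\in\mathbb R\cup\{\infty\}$ we put

$$\mathcal E_s^{(m)}(a_1,\dots,a_m)=\det\Big(\frac1{2\pi}e^{a_j\bar a_l-\frac12|a_j|^2-\frac12|a_l|^2}\operatorname{erfc}\frac{a_j+\bar a_l-s}{\sqrt2}\Big)_{j,l=1}^m .$$

The *error function law* holds at $z_0$ if $\widehat R_n^{(m)}\to\mathcal E_0^{(m)}$ for all $m$.

All statements on $\widehat R_n^{(m)}$ are for fixed $m$ and locally uniform in the $a_j$. The functions $\mathcal E_0^{(m)}$ and $\mathcal E_\infty^{(m)}$ are the edge and bulk limits of [18], and $\mathcal E_s^{(m)}$ describes an edge moved outwards by $s/2$.

Uniformly near a soft point we have the standard bound

$$K_ne^{-nV}\le(1+o(1))\,n\Delta V/\pi .\tag{2.1}$$

To see it, write $V(z)=2\operatorname{Re}q(z)+\Delta V(z_1)|z-z_1|^2+O(|z-z_1|^3)$ with a quadratic polynomial $q$. Then apply the mean value inequality to $|pe^{-nq}|^2$ on the circles around $z_1$ of radius at most $n^{-2/5}$.

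**Definition 2.5.** Let $\Omega$ be a component of $\mathbb C\setminus S$ and let $U=\{|z|<r_0\}$ with $r_0\le1$. A *chart* consists of a conformal map $\psi$ and a holomorphic function $G$, both defined near $\overline U$, such that $\psi(z)\in\Omega$ for $x>0$ and $\check V\circ\psi=\operatorname{Re}G$ for $x\ge0$. We put

$$Q=V\circ\psi-\operatorname{Re}G,\qquad\check Q=\check V\circ\psi-\operatorname{Re}G,$$

with $Q=+\infty$ outside $\psi^{-1}(D)$.

In a chart we represent a function $F$ by $f=(F\circ\psi)\psi'e^{-nG/2}$, so that $\int_{\psi(U)}|F|^2d\mu_n=\int_U|f|^2e^{-nQ}d^2z$. A function given only on $U$ is extended by zero to an element of $L^2(\mu_n)$. The kernel is represented by $k_n(z,w)$, and its diagonal is

$$k_n(z)=|\psi'(z)|^2e^{H_n(\psi(z))+n\check Q(z)}\ \ge\ ce^{n\check Q(z)} .\tag{2.2}$$

We write $k_w$ for the element of $\mathcal P_n$ which satisfies $\langle f,k_w\rangle=f(w)$ for all $f\in\mathcal P_n$.

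Near a soft point $\check V$ solves an obstacle problem with a smooth obstacle, so it is of class $C^1$ [10]. It is harmonic outside $S$ and has analytic boundary values. Hence there is a chart with $\psi(0)=z_0$ in which $S$ is $\{x\le0\}$. We parametrize the arc so that $|\psi'|^2\Delta V\circ\psi=1$ on $x=0$. There $Q$ and its gradient vanish and $\Delta Q=1$. For small $r_0$ we therefore have

$$\psi'(0)=\frac{\nu}{\sqrt{\Delta V(z_0)}},\qquad|Q-2x^2|\le C|x|^3\le\frac{x^2}{10},\qquad\check Q=Q\,1_{x\le0},\qquad k_n\le Cne^{nQ}.\tag{2.3}$$

At soft points we always use this chart.

## 3 The Flat Edge

We begin with the weight $e^{-2nx^2}$ on the whole plane. Let $\Phi(u)=\frac12\operatorname{erfc}(-u/\sqrt2)$. The kernel of an edge with parameter $s$ is

$$B_s(z,w)=\frac n\pi e^{n(z+\bar w)^2/2}\,\Phi\big(s-\sqrt n(z+\bar w)\big)=\frac{n}{\pi\sqrt{2\pi}}\int_{-\infty}^se^{\xi\sqrt n(z+\bar w)-\xi^2/2}d\xi .$$

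This Fourier description of the edge is also the basis of [5, 12]. We need in addition the function

$$\Theta_s(z,w)=\frac\pi n\overline{B_s(z,w)}e^{-2nx^2}+e^{-s\sqrt n(z-w)}\Phi(2\sqrt n\,x-s).$$

**Lemma 3.1.** *We have*

$$\int_{\mathbb C}B_s(z,w)\overline{B_{s'}(z,w')}e^{-2nx^2}d^2z=B_{\min(s,s')}(w',w).\tag{3.1}$$

*If $\chi$ is smooth with compact support, $\chi=1$ near $w$, and $f$ is holomorphic near $\operatorname{supp}\chi$, then*

$$f(w)=\int\chi f\,\overline{B_s(z,w)}e^{-2nx^2}d^2z-\frac1\pi\int\frac{f\,\Theta_s(z,w)\,\bar\partial\chi}{z-w}d^2z .\tag{3.2}$$

*For $|s|\le A$ and $|w|\le A/\sqrt n$, with $C$ depending only on $A$,*

$$|B_s(z,w)|\le\frac{Cn}{1+\sqrt n|z|}\begin{cases}e^{s\sqrt nx},&x\ge0,\\e^{2nx^2/3},&x\le0,\end{cases}\qquad|\Theta_s(z,w)|\le C\begin{cases}e^{-s\sqrt nx},&x\ge0,\\e^{-4nx^2/3},&x\le0.\end{cases}\tag{3.3}$$

*Proof.* By scaling we may take $n=1$. Plancherel's theorem in $y$ and a Gaussian integral in $x$ give (3.1).

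Since $\Phi(u)+\Phi(-u)=1$, we have $\Theta_s(w,w)=1$. In $\bar\partial_z\Theta_s$ the two terms containing $\Phi'$ are $\mp(2\pi)^{-1/2}e^{s(\bar z+w)-2x^2-s^2/2}$ and cancel. What remains is

$$\bar\partial_z\Theta_s=-\pi(z-w)\overline{B_s(z,w)}e^{-2x^2}.$$

So (3.2) is the Cauchy–Pompeiu formula for $\chi f\Theta_s$.

Put $g(\xi)=e^{\xi\bar w-\xi^2/2}$. Then $|g|+|g'|\le Ce^{-2\xi^2/5}$, and one integration by parts gives

$$(1+|z|)|B_s(z,w)|\le Ce^{sx}+C\int_{-\infty}^se^{\xi x-2\xi^2/5}d\xi .$$

This is at most $Ce^{sx}$ for $x\ge0$ and at most $Ce^{5x^2/8}$ for $x\le0$. The bound on $\Theta_s$ follows, because $0\le\Phi\le1$ on $\mathbb R$ and $\Phi(u)\le e^{-u^2/2}$ for $u\le0$. ∎

## 4 Two Identities for the Kernel

The two lemmas of this chapter hold in every model. They rest on the fact that a polynomial can be divided by its linear factors, which is exploited in a related way in [1, 5, 15]. Formula (4.4) is a weighted Cauchy formula in the spirit of [7].

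**Lemma 4.1.** *If $\int_{|w-z|<d}K_n(w)\,d\mu_n(w)\le\frac12$, then $0\le\Delta\log K_n(z)\le2/d^2$.*

*Proof.* Differentiating in an orthonormal basis in which only one element is nonzero at $z$, we find

$$K_n(z)\,\Delta\log K_n(z)=\max\{|p'(z)|^2:p\in\mathcal P_n,\ \|p\|=1,\ p(z)=0\}.\tag{4.1}$$

For such a $p$ write $p(w)=(w-z)q(w)$. Splitting the integral at $|w-z|=d$ and using $|q|^2\le K_n\|q\|^2$, we get $\|q\|^2\le d^{-2}+\frac12\|q\|^2$. Thus $|p'(z)|^2=|q(z)|^2\le2K_n(z)/d^2$. ∎

**Lemma 4.2.** *Let $F$ be smooth and supported in a fixed disc, and put $q=|\bar\partial F|^2/K_n$. Then*

$$\|F-\Pi F\|^2\le C\log n\int q\,d^2z+Cn^{-1}\sup q,\tag{4.2}$$

$$|F(z)|^2\le K_n(z)\big(2\|F\|^2+Cn\sup q\big).\tag{4.3}$$

*The same holds in a chart, with $k_n$ in place of $K_n$.*

*Proof.* Put

$$v(z)=\frac1\pi\int\frac{K_n(z,w)}{K_n(w)}\,\frac{\bar\partial F(w)}{z-w}\,d^2w .\tag{4.4}$$

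Expanding $K_n(z,w)$ in the basis shows that $\bar\partial v=\bar\partial F$ and $v=O(|z|^{n-2})$. Therefore $F-v\in\mathcal P_n$ and $\|F-\Pi F\|\le\|v\|$.

Let $v_1$ and $v_2$ be the parts of (4.4) with $|z-w|\le1/n$ and $|z-w|>1/n$. From $|K_n(z,w)|^2\le K_n(z)K_n(w)$ and the Cauchy–Schwarz inequality we obtain

$$|v_1(z)|^2\le4n^{-2}K_n(z)\sup q,\qquad|v_2(z)|^2\le C\log n\int\frac{|K_n(z,w)|^2}{K_n(w)}q(w)\,d^2w .$$

Integration against $d\mu_n(z)$ gives (4.2). In the same way $|v|^2\le CK_n\sup q$, so $\|v\|^2\le Cn\sup q$. Now (4.3) follows from $|F|\le\sqrt{K_n}\,\|F-v\|+|v|$. A chart changes $q$ and $d^2z$ only by bounded factors. ∎

## 5 The Excess Outside of the Droplet

In Chapters 5 and 6 the model is regular. We fix a component $\Omega$ of $\mathbb C\setminus S$ and a point $z_*\in\Omega$, and put

$$\lambda_n=|H_n(z_*)|=o(n).$$

### 5.1 Almost Harmonicity

We use Harnack's inequality in the following form. If $u\ge1$ and $0\le\Delta u\le C/d^2$ on a disc of radius $d$, then $\sup u\le C'\inf u$ on the concentric disc of half the radius. Indeed, $u$ differs by a bounded function from its least harmonic majorant.

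**Proposition 5.1.** *On compact subsets of $\Omega$ we have $c\lambda_n-C\le H_n\le C\lambda_n+C$. If $L_n\to\infty$ and $\lambda_n=O(L_n)$, then every subsequence of $H_n/L_n$ has a further subsequence which converges locally uniformly in $\Omega$ to a nonnegative harmonic function.*

*Proof.* On a compact subset of $\Omega\cap D$ we have $V-\check V\ge c$, so $K_ne^{-nV}=e^{H_n-n(V-\check V)}$ tends to zero there. The function $\check V$ is harmonic in $\Omega$. Lemma 4.1 therefore gives $0\le\Delta H_n\le C$ on compact subsets of $\Omega$. Both claims follow from Proposition 2.3 and Harnack's inequality. ∎

The next bound is an analogue of Carleson's estimate for positive harmonic functions.

**Proposition 5.2.** *Near a soft point of $\partial\Omega$ we have $H_n\le C(\lambda_n+\log n)$.*

*Proof.* Put $L=\lambda_n+\log n$ and $u=(H_n\circ\psi-2\log n)_+$. By (2.1), $u$ vanishes near $\{x\le0\}$, so it is subharmonic in $U$. We claim that there are constants $C_0,p\ge1$ with the following property. Suppose that $r_0/2\le r\le r_0$, $M\ge L$, $u\le M$ for $|z|\le r$, and

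$$d:=C_0\big((M/n)^{1/2}+(L/M)^{1/p}\big)\le r_0/10 .$$

Then $u\le M/2$ for $|z|\le r-d$.

Comparison with harmonic measure in half-discs of radius $d/2$ gives $u\le Mx/(2\varepsilon d)$ for $|z|\le r-d/2$ and $x>0$, with an absolute constant $\varepsilon\in(0,1)$. This proves the claim where $x\le\varepsilon d$.

Consider the convex set $W=\{|z|<r-d/2,\ x>\varepsilon d/2\}$. Since $nd^2\ge C_0^2M\ge C_0^2\log n$, for large $C_0$ we have on $W$

$$H_n\circ\psi-nQ\le2\log n+\frac{Mx}{2\varepsilon d}-nx^2\le-\log n .$$

Thus $K_ne^{-nV}\le1/n$ on $\psi(W)$, and Lemma 4.1 gives $\Delta(H_n\circ\psi)\le C\operatorname{dist}(\cdot,\partial W)^{-2}$. A point with $|z|\le r-d$ and $x\ge\varepsilon d$ is joined to $r_0/4$ by a Harnack chain of $O(\log(1/d))$ discs in $W$. By Propositions 2.3 and 5.1 we get $H_n\circ\psi\le Cd^{-p}L$ at that point, where $C$ and $p\ge1$ do not depend on $C_0$. This is at most $CM/C_0^p\le M/2$, and the claim is proved.

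Now start with $r=r_0$ and $M=\max(L,\sup_Uu)=o(n)$. Apply the claim repeatedly as long as $M\ge C_1L$. The numbers $d$ add up to at most $CC_0(o(1)+C_1^{-1/p})$, which is less than $r_0/10$ for large $C_1$. Hence $u\le C_1L$ for $|z|\le r_0/2$. ∎

### 5.2 Boundary Values

The next proposition says that if the weight $e^{-nQ}$ has effective width $e^{-\gamma L_n}$ along an arc, then $H_n/L_n$ has the boundary value $\gamma$ there.

**Proposition 5.3.** *Take a chart with $0\le\check Q\le C|x|$, a number $\gamma\ge0$ and a sequence $L_n\ge c\log n$.*

*(i) Suppose that for every $M>0$*

$$\sup_{U\cap\{x\le0\}}\big(ML_n|x|-n\check Q\big)=o(L_n),\qquad\int_Ue^{ML_n|x|-nQ}d^2z\le e^{-(\gamma-o(1))L_n}.$$

*Then $k_n(z)\ge e^{(\gamma-Cx-o(1))L_n}$, uniformly for $|z|\le r_0/8$ and $x\ge0$.*

*(ii) Suppose that $H_n\le CL_n$ on $\psi(U)$. Suppose also that there are intervals $I_n\subset[-1/n,\delta_n]$, with $0\le\delta_n\to0$, such that $|I_n|e^{-nQ}\ge e^{-(\gamma+o(1))L_n}$ on $U\cap\{x\in I_n\}$. Then $k_n(z)\le x^{-1}e^{(\gamma+Cx+o(1))L_n}$, uniformly for $|z|\le r_0/8$ and $x>2\delta_n$.*

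*If both sets of hypotheses hold, every locally uniform limit $h$ of $H_n/L_n$ satisfies $|h\circ\psi-\gamma|\le Cx$ near $0$.*

*Proof.* Let $r=r_0/2$ and let $L=C_1L_n$ with $C_1$ large. Let $\chi$ be smooth with $0\le\chi\le1$, equal to $1$ for $|z|\le r/2$ and supported in $|z|<r$. The function $J(z)=e^{Lz^2-2rLz}$ satisfies

$$|J(z)|\le e^{-L|z|^2+4rL\max(-x,0)}\quad(|z|\le r),\qquad J(x)\ge e^{-2rLx}\quad(x\in\mathbb R).$$

Denote by $z_1=x_1+iy_1$ the point at which we estimate.

(i) Apply (4.3) to $f(z)=(\chi J)(z-iy_1)$. The second hypothesis gives $\|f\|^2\le e^{-(\gamma-o(1))L_n}$. The first one and (2.2) give $q\le e^{-Lr^2/2+o(L_n)}$, so $n\sup q\le e^{-\gamma L_n}$ for large $C_1$. Since $|f(z_1)|\ge e^{-2rLx_1}$, the bound follows.

(ii) Let $f\in\mathcal P_n$ with $\|f\|=1$. By Fubini's theorem there is $x_0\in I_n$ with

$$\int_{|y-y_1|<r}|f(x_0+iy)|^2dy\le e^{(\gamma+o(1))L_n}.$$

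By (2.2) we also have $|f|^2\le e^{CL_n}$ for $x\ge x_0$. Put $z_2=x_0+iy_1$ and apply Cauchy's formula to $f(z)J(z-z_2)$ on the half-disc $\{|z-z_2|<r,\ x>x_0\}$. The factor $J$ has modulus at most $1$ on the diameter and at most $e^{-Lr^2}$ on the semicircle. With the Cauchy–Schwarz inequality on the diameter we get

$$|f(z_1)|\,e^{-2rL(x_1-x_0)}\le C(x_1-x_0)^{-1/2}e^{(\gamma+o(1))L_n/2}+Ce^{CL_n-Lr^2}.$$

The last term is bounded for large $C_1$, and $x_1/2\le x_1-x_0\le x_1+1/n$. Taking the maximum over $f$ proves (ii).

The final statement follows from (2.2). ∎

**Corollary 5.4.** *Suppose that $c\log n\le L_n\le C\sqrt n$, $\lambda_n=O(L_n)$ and $\frac{\log n}{2L_n}\to\gamma$. In the chart of a soft point of $\partial\Omega$, uniformly for $z$ near $0$ with $x>0$,*

$$\sqrt n\,e^{-(Cx+o(1))L_n}\le k_n(z)\le\frac{\sqrt n}x\,e^{(Cx+o(1))L_n}.$$

*Proof.* We have $ML_n|x|-nx^2\le C$ for each $M$. So (2.3) gives the hypotheses of (i). After $r_0$ is decreased, Proposition 5.2 gives those of (ii) with $I_n=[0,n^{-1/2}]$. For $x\le2n^{-1/2}$ the upper bound follows from $k_n\le Cne^{nQ}$. ∎

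## 6 Correlation Functions at a Soft Point

We fix a soft point $z_0\in\partial\Omega$ and its chart. As in [12], we compare $k_w$ with trial kernels. Ours are localized by a Gaussian factor, and they come in dual pairs.

### 6.1 Trial Functions

Fix $A$ and $0<r<r_0$. Let $\chi$ be smooth with $0\le\chi\le1$, equal to $1$ for $|z|\le r/2$ and supported in $|z|<r$. For $|s|\le A$, $|w|\le A/\sqrt n$ and $1\le L\le A\sqrt n$ we put $P(z)=e^{Lz^2}$ and

$$b_s^w=1_UB_s(\cdot,w),\qquad T_s^w=\chi P\,b_s^w,\qquad\widetilde T_s^w=\chi\overline P\,e^{nQ-2nx^2}b_s^w .$$

The constants in this section may depend on $A$ and $r$.

**Lemma 6.1.** *We have*

$$\langle b_s^w,b_{s'}^{w'}\rangle=B_{\min(s,s')}(w',w)+O(\sqrt n),\tag{6.1}$$

$$\|T_s^w-b_s^w\|^2+\|\widetilde T_s^w-b_s^w\|^2+\big|\langle T_s^w,T_s^{w'}\rangle-B_s(w',w)\big|=O(\sqrt{nL}).\tag{6.2}$$

*Proof.* Put $N(z)=n^2e^{-nx^2/2}/(1+n|z|^2)$. By (3.3),

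$$|B_s(z,w)B_{s'}(z,w')|\,e^{2Lx^2-1.9nx^2}\le CN(z).$$

By (2.3), the following bounds hold on $U$:

$$|e^{-nQ}-e^{-2nx^2}|\le Cn|x|^3e^{-1.9nx^2},\qquad|e^{nQ-2nx^2}-1|^2e^{-nQ}\le Cn^2x^6e^{-1.9nx^2},$$

$$|\chi P-1|^2+\big||\chi P|^2-1\big|\le C\min(1,L|z|^2)\,e^{2Lx^2}.$$

Direct integration gives

$$\int N\,(n|x|^3+n^2x^6+1_{\mathbb C\setminus U})\,d^2z=O(\sqrt n),$$

$$\int N\min(1,L|z|^2)\,d^2z\le C\sqrt n\int\min(y^{-2},L)\,dy=O(\sqrt{nL}).$$

Together with (3.1), these bounds prove the lemma. ∎

**Lemma 6.2.** *The function $q=|\bar\partial T_s^w|^2/k_n$ satisfies*

$$q\le Cn\,e^{-Lr^2/2}\begin{cases}e^{-nx^2/2},&x\le0,\\e^{(2s\sqrt n+4rL)x}/k_n,&x\ge0.\end{cases}\tag{6.3}$$

*Moreover,*

$$\|k_w-\Pi\widetilde T_s^w\|\le C+Ce^{-Lr^2/4}\int_{|z|<r,\ x>0}\sqrt{k_n}\;e^{(2rL-s\sqrt n)x}d^2z .\tag{6.4}$$

*Proof.* On the support of $\bar\partial\chi$ we have $|P|=e^{2Lx^2-L|z|^2}\le e^{2Lx^2-Lr^2/4}$ and $x^2\le r|x|$. So (6.3) follows from (3.3), (2.2) and (2.3).

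For $f\in\mathcal P_n$ with $\|f\|=1$, identity (3.2) applied to $fP$ gives

$$|P(w)f(w)-\langle f,\widetilde T_s^w\rangle|\le C\int_{r/2<|z|<r}\sqrt{k_n}\,|P\Theta_s|\,d^2z .$$

For $x\le0$ the integrand is at most $C\sqrt n\,e^{-nx^2/4}$ by (2.3) and (3.3), so this half contributes $O(1)$. The half $x>0$ gives the integral in (6.4). Finally $|P(w)-1||f(w)|\le CL/\sqrt n\le C$. ∎

### 6.2 Displacement of the Edge

**Theorem 6.3.** *Let $z_0\in\partial\Omega$ be a soft point of a regular model, and let $c\log n\le L_n\le C\sqrt n$. Suppose that, along a sequence of $n$, we have $\frac{\log n}{2L_n}\to\gamma$ and $H_n/L_n\to h$ locally uniformly in $\Omega$. Then $h$ continues harmonically across the boundary arc near $z_0$ and equals $\gamma$ on it. Along the same sequence,*

$$\widehat R_n^{(m)}=\mathcal E_{s_n}^{(m)}+o\Big(\frac{L_n}{\sqrt n}\Big),\qquad s_n=\frac{L_n\,\partial_\nu h(z_0)}{2\sqrt{n\Delta V(z_0)}} .$$

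*Proof.* 1. By Corollary 5.4 we have $|h\circ\psi-\gamma|\le Cx$. Schwarz reflection gives the continuation and the expansion $h\circ\psi=\gamma+ax+O(|z|^2)$. By (2.3), $aL_n=2s_n\sqrt n$. There is a constant $C_2$, independent of $r$, such that for each small $r$ and all large $n$

$$\sqrt n\,e^{(ax-C_2r^2)L_n}\le k_n(z)\le\frac{\sqrt n}x\,e^{(ax+C_2r^2)L_n}\qquad(|z|\le r,\ x>0).\tag{6.5}$$

For $x\le r^2$ this follows from Corollary 5.4. For $x\ge r^2$ it follows from the convergence to $h$.

2. We show that, uniformly for $|w|\le A/\sqrt n$,

$$\|k_w-b_{s_n}^w\|^2=o(L_n\sqrt n).\tag{6.6}$$

Take $L=(2C_2+2)L_n$ and $s_\pm=s_n\pm2rL/\sqrt n$, and omit the index $w$ on the trial functions. For $s=s_-$, (6.3) and (6.5) give $\int q\,d^2z\le C\sqrt n\,e^{-r^2L_n}$ and $\sup q\le Cn$. Hence (4.2) yields

$$\|T_{s_-}-\Pi T_{s_-}\|=O(n^{1/4}).$$

For $s=s_+$, (6.4) and (6.5) yield

$$\|k_w-\Pi\widetilde T_{s_+}\|\le C+Cn^{1/4}\int_0^rx^{-1/2}dx=O(n^{1/4}).$$

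Since $\Pi$ is a contraction, these two bounds and (6.2) show that

$$\|k_w-b_{s_n}\|\le\|b_{s_+}-b_{s_-}\|+\|b_{s_-}-b_{s_n}\|+O\big((nL_n)^{1/4}\big).$$

By (6.1), $\|b_s-b_{s'}\|^2\le C_3n|s-s'|+O(\sqrt n)$ with $C_3$ independent of $r$. So the upper limit of $\|k_w-b_{s_n}\|^2/(L_n\sqrt n)$ is at most a fixed multiple of $r$. Letting $r\to0$ gives (6.6).

3. We pass from norms to values. Fix $r$, and now take $L=12r^{-2}\log n$ and $s=-|s_n|-2rL/\sqrt n$. By (6.3) and (2.2) we have $q\le Cn^{-5}$. So $p_w=\Pi T_s^w$ satisfies $\|p_w-T_s^w\|=O(n^{-2})$.

The difference $p_w-T_s^w$ is holomorphic for $|z|<r/2$. The mean value inequality on a disc of radius $n^{-1/2}$ therefore gives $p_w(w')=B_s(w',w)+O(\log n)$ for $|w'|\le A/\sqrt n$. With (6.2) we find

$$\begin{aligned}\langle k_w-p_w,k_{w'}-p_{w'}\rangle&=k_n(w',w)-p_w(w')-\overline{p_{w'}(w)}+\langle p_w,p_{w'}\rangle\\&=k_n(w',w)-B_s(w',w)+O(\sqrt{n\log n}).\end{aligned}$$

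We evaluate the left side in a second way. By (6.6) and (6.2), $k_w-p_w$ differs from $b_{s_n}^w-b_s^w$ by a function of squared norm $o(L_n\sqrt n)$. By (6.1), $\|b_{s_n}^w-b_s^w\|^2=O(L_n\sqrt n)$. Since $s\le s_n$, (6.1) shows that the left side equals $B_{s_n}(w',w)-B_s(w',w)+o(L_n\sqrt n)$. Comparing the two expressions, we obtain

$$k_n(w',w)=B_{s_n}(w',w)+o(L_n\sqrt n).\tag{6.7}$$

4. The points of Definition 2.4 have the coordinates $w_j=\psi^{-1}(z_j)=a_j/\sqrt n+O(1/n)$, and

$$R_n^{(m)}=\det(k_n(w_j,w_l))\prod_j|\psi'(w_j)|^{-2}e^{-nQ(w_j)} .$$

Up to $O(n^{-1/2})$, we may replace $|\psi'(w_j)|^{-2}$ by $\Delta V(z_0)$ and $nQ(w_j)$ by $2(\operatorname{Re}a_j)^2$. Insert (6.7) and use $\frac12a_j^2-(\operatorname{Re}a_j)^2=-\frac12|a_j|^2+i\operatorname{Re}a_j\operatorname{Im}a_j$. The phases cancel in the determinant, and the theorem follows. ∎

**Proposition 6.4.** *If $\lambda_n/\sqrt n\to\infty$ along a sequence, then $\widehat R_n^{(m)}\to\mathcal E_\infty^{(m)}$ along it.*

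*Proof.* Fix $s>0$ and $r$, take $L=\sqrt n$, and choose $\varepsilon>0$ with $(2s+4r)\varepsilon\le r^2/4$. For $x\le\varepsilon$, (6.3) and (2.2) give $q\le Cne^{-r^2\sqrt n/4}$. For $x\ge\varepsilon$, Proposition 5.1 gives $q\le e^{C\sqrt n-c\lambda_n}$. So $p=\Pi T_s^w$ satisfies $\|p-T_s^w\|\to0$. By the mean value inequality and (6.2),

$$k_n(w)\ge|p(w)|^2/\|p\|^2=B_s(w,w)+o(n).$$

Let $s\to\infty$ and use the upper bound (2.1). We see that $n^{-1}k_n(a/\sqrt n,a'/\sqrt n)\to\pi^{-1}e^{(a+\bar a')^2/2}$ for $a=a'$. These functions are locally bounded and holomorphic in $(a,\bar a')$, and such functions are determined by their diagonal. Montel's theorem gives locally uniform convergence for all $a,a'$. We conclude as in step 4 above. ∎

### 6.3 The Criterion

**Theorem 6.5.** *Let $z_0\in\partial\Omega$ be a soft point of a regular model, let $z_*\in\Omega$, and put $\lambda_n=|H_n(z_*)|$. Then*

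$$\widehat R_n^{(m)}=\mathcal E_0^{(m)}+O\Big(\frac{\lambda_n+\log n}{\sqrt n}\Big).\tag{6.8}$$

*There are $c,C>0$ such that, for all large $n$ with $\lambda_n\ge C\log n$,*

$$\frac{\pi\rho_n(z_0)}{\Delta V(z_0)}-\frac12\ \ge\ c\min\Big(1,\frac{\lambda_n}{\sqrt n}\Big).\tag{6.9}$$

*In particular, the following are equivalent.*

*(a) The error function law holds at $z_0$.*

*(b) $\rho_n(z_0)\to\Delta V(z_0)/2\pi$.*

*(c) $\log K_n(z_*)=n\check V(z_*)+o(\sqrt n)$.*

*Proof.* Put $L_n=\lambda_n+\log n$. If (6.8) fails, the ratio of the error to $L_n/\sqrt n$ tends to infinity along a sequence. The error is bounded by (2.1), so $L_n=o(\sqrt n)$ along it. By Proposition 5.1, Theorem 6.3 applies along a subsequence and gives a contradiction.

If (6.9) fails, there is a sequence along which $\lambda_n/\log n\to\infty$ and the left side is at most $o(\min(1,\lambda_n/\sqrt n))$. By Proposition 6.4 we have $\lambda_n=O(\sqrt n)$ along it. Apply Theorem 6.3 along a subsequence, with $L_n=\lambda_n$ and $\gamma=0$. Then $h\ge0$, $h(z_*)=1$, and $h=0$ on the arc. Hopf's lemma gives $\partial_\nu h(z_0)>0$. The left side of (6.9) is $\Phi(s_n)-\frac12+o(\lambda_n/\sqrt n)\ge c\lambda_n/\sqrt n$, again a contradiction.

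The equivalence follows from (6.8) and (6.9). ∎

**Remark 6.6.** Condition (c) does not involve $z_0$. So the law holds either at all soft points of $\partial\Omega$ or at none of them.

## 7 Lower Bounds for Models with a Cut-off

### 7.1 Thick Cut-offs

We call the cut-off *thick* if every point of $S$ lies in a closed triangle contained in $D$ and congruent to a fixed nondegenerate one. The plane, half-planes and compact Lipschitz domains are thick.

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We say that $V$ has modulus $\omega$ if $|V(z)-V(w)|\le C\omega(|z-w|)$ on each bounded part of $D$. We put

$$\Lambda_n=\min_{0<\delta\le1}\big(n\omega(\delta)+\log(1/\delta)\big).$$

Then $\log n-C\le\Lambda_n=o(n)$. For a Hölder modulus, $\Lambda_n=O(\log n)$.

**Lemma 7.1.** *If $D$ is thick and $V$ has modulus $\omega$, then $\sup_{\mathbb C}H_n\le C\Lambda_n$. In particular, the model is regular.*

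*Proof.* Let $\mathsf T\subset D$ be a triangle and $p\in\mathcal P_n$. Shrink $\mathsf T$ by the factor $1/(4n^2)$ about a point where $|p|$ attains its maximum over $\mathsf T$. By Markov's inequality on segments, $|p|$ is at least half of this maximum on the smaller triangle. Hence

$$K_n(z)\le64\,n^4|\mathsf T|^{-1}e^{n\max_{\mathsf T}V},\qquad z\in\mathsf T.\tag{7.1}$$

For $z\in S$, apply this to the given triangle shrunk by the factor $\delta$ about $z$. We get $K_n(z)\le Cn^4\delta^{-2}e^{nV(z)+Cn\omega(\delta)}$. Choose the $\delta$ which attains $\Lambda_n$ and use (F2). ∎

### 7.2 The Effect of a Wall

**Definition 7.2.** A point of $\partial D$ is a *wall point* if the following conditions hold near it.

1. $D$ is the closed region on one side of a nonsingular analytic arc, and $V$ is real-analytic.
2. $\check V$ equals $V$ on the arc and is real-analytic up to the arc from either side.
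3. The normal derivative of $\check V$ has a nonzero jump across the arc. Equivalently, $\sigma$ has a positive linear density on it.
4. In $D$, either $V=\check V$ or $V-\check V\ge c\operatorname{dist}(\cdot,\partial D)$.

**Theorem 7.3.** *Let $D$ be thick and let $V$ be locally Hölder continuous. Let $\Omega$ be a component of $\mathbb C\setminus S$.*

*(a) At every soft point, $\widehat R_n^{(m)}=\mathcal E_0^{(m)}+O(\log n/\sqrt n)$.*

*(b) If $\partial\Omega$ contains a wall point, then for every arc $\Gamma\subset\partial\Omega$ of soft points*

$$\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\,\sup_\Gamma\Big|\frac{\pi\rho_n}{\Delta V}-\frac12\Big|>0 .$$

*(c) Suppose in addition that all but finitely many points of $\partial\Omega$ are soft points or wall points. Let $\varpi$ be the harmonic measure in $\Omega$ of the set of wall points. Then at each soft point $z_0\in\partial\Omega$ we have $\partial_\nu\varpi(z_0)>0$ and*

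$$\widehat R_n^{(m)}=\mathcal E_{s_n}^{(m)}+o\Big(\frac{\log n}{\sqrt n}\Big),\qquad s_n=\frac{\partial_\nu\varpi(z_0)\log n}{4\sqrt{n\Delta V(z_0)}} .$$

*Proof.* Part (a) follows from Lemma 7.1 and (6.8).

Take $L_n=\log n$ and let $h$ be any subsequential limit of $H_n/L_n$. It is harmonic in $\Omega$ and bounded by Lemma 7.1. By Theorem 6.3 it has the boundary value $\frac12$ at soft points.

At a wall point of $\partial\Omega$, one or both sides of the arc lie in $\Omega$. Take a chart in which such a side is $\{x>0\}$. By Definition 7.2, $\check Q$ is comparable to $|x|$ for $x<0$, and $Q$ is comparable to $|x|$ on the half of $U$ which corresponds to $D$. Thus both parts of Proposition 5.3 apply with $\gamma=1$, where $I_n$ is $[-1/n,0]$ or $[0,1/n]$. So $h$ has the boundary value $1$ at wall points.

If (b) fails, Theorem 6.3 gives such a limit $h$ with $h=\frac12$ and $\partial_\nu h=0$ on $\Gamma$. Then $h\equiv\frac12$ in $\Omega$, which contradicts the value at the wall point.

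In case (c), the maximum principle for bounded harmonic functions, which allows finitely many exceptional boundary points, gives $h=(1+\varpi)/2$. The whole sequence therefore converges, and Theorem 6.3 gives the formula. The sign of $\partial_\nu\varpi$ follows from Hopf's lemma. ∎

### 7.3 Gaussian Potentials

Let $V_t(z)=|z|^2-t\operatorname{Re}z^2$ with $-1<t<1$, and put $\beta=\frac{1-t}{1+t}$. For $0<\alpha<\pi$ define

$$g(\theta)=(\cos\theta-\cos\alpha)_+=\sum_{k\ge0}g_k\cos k\theta,\qquad\varrho=(\beta+g_1)^{-1/2},$$

$$Z(\zeta)=\varrho\Big(\frac{\zeta+t\zeta^{-1}}{1+t}-\sum_{k\ge0}g_k\zeta^{-k}-\frac{g_0}\beta\Big),\qquad x_\alpha=\varrho\Big(\cos\alpha-\frac{g_0}\beta\Big).$$

We take the cut-off $D_\alpha=\{x\le x_\alpha\}$. By continuity, $x_\alpha$ takes every value strictly between $-\sqrt{1+\beta}/\beta$ and $\beta^{-1/2}$. The latter is the right end of the ellipse.

For $t=0$ this equilibrium problem was studied by S. Armstrong, S. Serfaty and O. Zeitouni [6] and solved by S.-S. Byun [9]. The solution for all $t$ is due to M. Bouali [8]. We need the following facts, which are verified in Appendix A.

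- $Z$ maps $\{|\zeta|>1\}$ conformally onto $\Omega=\mathbb C\setminus S$.
- The points $Z(e^{i\theta})$ with $\alpha<|\theta|\le\pi$ form an arc $\Gamma$ of soft points, with ends $x_\alpha\pm iy_1$.
- $S$ is the union of the closed region $S_0$ between $\Gamma$ and the wall and a segment $\Sigma=\{x=x_\alpha,\ |y|\le y_2\}$, where $y_2>y_1>0$.
- $\Sigma$ is the image of the arc $|\theta|\le\alpha$. All its points except $x_\alpha\pm iy_1$ and $x_\alpha\pm iy_2$ are wall points.

**Corollary 7.4.** *For the model $(V_t,D_\alpha)$ and fixed $\theta$ with $\alpha<|\theta|\le\pi$,*

$$\rho_n\big(Z(e^{i\theta})\big)=\frac1{2\pi}+\frac{\sin\alpha+o(1)}{4\sqrt{2\pi^5}\,|Z'(e^{i\theta})|\,(\cos\alpha-\cos\theta)}\,\frac{\log n}{\sqrt n}.$$

*Proof.* By the Poisson formula, the radial derivative of $\varpi\circ Z$ at $e^{i\theta}$ is

$$\frac1\pi\int_{-\alpha}^\alpha\frac{d\phi}{|e^{i\theta}-e^{i\phi}|^2}=\frac{\sin\alpha}{\pi(\cos\alpha-\cos\theta)} .$$

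Apply Theorem 7.3(c) and $\mathcal E_s^{(1)}(0)=\frac1{2\pi}+s/\sqrt{2\pi^3}+O(s^2)$. ∎

**Theorem 7.5.** *For all $t\in(-1,1)$ and $\alpha\in(0,\pi)$ there is a connected cut-off $D\subset D_\alpha$, equal to the closure of its interior, with the following properties. The model $(V_t,D)$ is regular and has the same equilibrium measure, droplet and soft points as $(V_t,D_\alpha)$. At every soft point, $\widehat R_n^{(m)}\to\mathcal E_\infty^{(m)}$. In particular, the density there tends to $1/\pi$ instead of $1/2\pi$.*

*Proof.* 1. Choose $y_1<y_3<y_4<y_2$ and put $\Sigma'=\{x=x_\alpha,\ y_3\le y\le y_4\}$. Choose $k_0$ so large that the rectangle

$$\{0<x_\alpha-x<2^{-k_0},\ y_3<y<y_4\}$$

has positive distance from $S_0$. We obtain $D$ by removing this rectangle from $D_\alpha$ and putting back the strips

$$2^{-k}\le x_\alpha-x\le2^{-k}+e^{-4^k},\qquad k>k_0 .$$

Then $D$ is connected and is the closure of its interior. Since $S\subset D\subset D_\alpha$, fact (F1) shows that $\sigma$, $\check V$ and $S$ are unchanged. So are the soft points.

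2. We prove regularity. Each point of $S\setminus\Sigma'$ lies in a triangle of fixed shape and size in $D$, so $K_n\le n^Ce^{nV}$ there, as in Lemma 7.1.

Let $z\in\Sigma'$ and $\delta=2^{-k}$. The vertical segment of length $\sqrt\delta$ centred at $z-\delta$ lies in the $k$-th strip. On this segment (7.1) gives $K_n\le C_kn^4e^{nV(z)+Cn\sqrt\delta}$. The Green function of the complement of the segment, with pole at infinity, has the value $\operatorname{arsinh}(2\sqrt\delta)$ at $z$. By the Bernstein–Walsh inequality, the same bound holds at $z$ with a larger $C$, still independent of $k$. Now (F2) gives $\limsup n^{-1}\sup_{\mathbb C}H_n\le C2^{-k/2}$ for every $k>k_0$.

3. Let $z_1$ be the midpoint of $\Sigma'$. Take the chart $\psi(z)=z_1+z$ and $L_n=n^{2/3}$. For $x<0$ we have $Q\ge\check Q$, and $\check Q$ is comparable to $|x|$. So for every $M$ and all large $n$,

$$\int_Ue^{ML_n|x|-nQ}d^2z\le C\sum_ke^{-4^k-cn2^{-k}}\le e^{-\gamma n^{2/3}} .$$

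Here $\gamma>0$ does not depend on $M$, and we have used $\frac124^k+cn2^{-k}\ge c'n^{2/3}$. Proposition 5.3(i) gives $H_n(z_*)\ge\frac12\gamma n^{2/3}$ at a fixed point $z_*\in\Omega$ close to $z_1$. Proposition 6.4 completes the proof. ∎

## 8 Lower Bounds for Models without a Cut-off

Let $E_t$ be the closed ellipse which is the droplet of $(V_t,\mathbb C)$, and let $\check V_t$ be the equilibrium potential of that model. Then $V_t>\check V_t$ outside $E_t$; see [18, Section 6.5], where $\check V_t-V_t$ appears as the function $f$.

**Theorem 8.1.** *Let $D=\mathbb C$ and let $\omega$ be a modulus.*

*(a) If $V$ has modulus $\omega$, then $\widehat R_n^{(m)}=\mathcal E_0^{(m)}+O(\min(1,\Lambda_n/\sqrt n))$ at every soft point.*

*(b) For every $t\in(-1,1)$ there is a potential $V$ with modulus $\omega$ which equals $\frac12V_t$ near $E_t$, such that every $z_0\in\partial E_t$ is a soft point and, for all large $n$,*

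$$\frac{\pi\rho_n(z_0)}{\Delta V(z_0)}-\frac12\ \ge\ c\min\Big(1,\frac{\Lambda_n}{\sqrt n}\Big).$$

*(c) The error function law holds at all soft points of all potentials with modulus $\omega$ if and only if*

$$\lim_{\delta\to0}\omega(\delta)\log(1/\delta)=0 .\tag{8.1}$$

*Proof.* (a) This follows from Lemma 7.1, (6.8) and (2.1).

(b) Put $\tau=\log(|z|/R)$, with $R$ so large that $\tau<-2$ on $E_t$. Let $\eta$ be smooth with $0\le\eta\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Define

$$V=\tfrac12\check V_t+\tau_++\eta(\tau)\,\omega(|\tau|)+\tfrac12(1-\eta(\tau))(V_t-\check V_t).$$

This potential has modulus $\omega$ and equals $\frac12V_t$ for $\tau\le-2$. By (F1) we have $\check V=\frac12\check V_t+\tau_+$ and $S=E_t\cup\{|z|=R\}$. Let $\Omega$ be the region between the ellipse and the circle, and let $\varpi$ be the harmonic measure of the circle in $\Omega$.

On the circle we use the charts $\psi(z)=Re^{i\theta-z}$. In them $\check Q=\max(-x,0)$ and $Q=\check Q+\omega(|x|)$. We check the hypotheses of Proposition 5.3 with $L_n=\Lambda_n$ and $\gamma=1$.

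The first hypothesis of (i) holds because $\Lambda_n=o(n)$. The definition of $\Lambda_n$ gives $e^{-n\omega(x)}\le\min(1,e^{-\Lambda_n}/x)$ on $(0,1]$. By concavity, $M\Lambda_nx\le\varepsilon_nn\omega(x)$ there, with $\varepsilon_n\to0$. Hölder's inequality now gives the second hypothesis:

$$\int_0^1e^{M\Lambda_nx-n\omega(x)}dx\le\Big(\int_0^1e^{-n\omega(x)}dx\Big)^{1-\varepsilon_n}\le\big((1+\Lambda_n)e^{-\Lambda_n}\big)^{1-\varepsilon_n}.$$

For (ii) we use Lemma 7.1 and $I_n=[0,\delta_n]$, where $\delta_n$ attains the minimum $\Lambda_n$. Note that $\delta_n\to0$, since $\omega(\delta_n)\le\Lambda_n/n$.

It suffices to show that every sequence of $n$ has a subsequence along which the inequality holds with some $c>0$. We may assume that $\Lambda_n/\sqrt n$ tends to infinity or is bounded. In the first case Proposition 5.3(i) gives $\lambda_n\ge c\Lambda_n$, and Proposition 6.4 applies. In the second case we pass to a subsequence along which $\frac{\log n}{2\Lambda_n}\to\gamma_0\le\frac12$ and $H_n/\Lambda_n\to h$. Then $h=\gamma_0$ on the ellipse and $h=1$ on the circle, so $h=\gamma_0+(1-\gamma_0)\varpi$. Theorem 6.3 and $\partial_\nu\varpi(z_0)>0$ give the inequality.

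(c) By (a) and (b) we must show that (8.1) is equivalent to $\Lambda_n=o(\sqrt n)$. If (8.1) holds, the choice $\delta=e^{-\varepsilon\sqrt n}$ gives $\Lambda_n\le(\varepsilon+o(1))\sqrt n$ for every $\varepsilon>0$. If it fails, there are arbitrarily large $X$ with $\omega(e^{-X})\ge c/X$. For $n=\lceil X^2\rceil$, distinguishing the cases $\delta\le e^{-X}$ and $\delta\ge e^{-X}$ gives $\Lambda_n\ge\min(1,c)X$. ∎

**Remark 8.2.** At the threshold, take $\omega(\delta)=\kappa/\log(1/\delta)$ for small $\delta$. Then $\Lambda_n=2\sqrt{\kappa n}$, and the example satisfies $\widehat R_n^{(m)}\to\mathcal E_s^{(m)}$ with $s=\sqrt{2\kappa}\,\partial_\nu\varpi(z_0)$. So the limiting density at a point of the ellipse can be any fraction of the bulk density strictly between $\frac12$ and $1$.

**Remark 8.3.** The logarithm in the rate cannot be removed even for $C^\infty$ potentials. Let $V$ be a smooth convex combination of $\frac12V_t$ and $\frac12\check V_t+\tau^4$, equal to the former for $\tau\le-2$ and to the latter for $\tau\ge-1$. Then $\check V=\frac12\check V_t+\phi(\tau)$, where $\phi(\tau)=\tau_+^4$ for $\tau\le4^{-1/3}$ and $\phi$ continues with slope $1$. In the charts above, $Q=x^4$ and $\check Q=x^41_{x\le0}$. Proposition 5.3 applies with $L_n=\log n$, $\gamma=\frac14$ and $I_n=[0,n^{-1/4}]$. Hence $h=\frac12-\frac14\varpi$. By Theorem 6.3 the edge moves inwards, and the error in the density at each point of the ellipse has exact order $\log n/\sqrt n$.

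## A The Gaussian Potential on a Half-Plane

We verify the facts listed in Section 7.3. The description of the droplet and the method of verification are those of [8], in our normalization.

### A.1 The Conformal Map

The function $g$ is the integral of the indicator functions of $\{|\theta|<\phi\}$ against $\sin\phi\,d\phi$ over $(0,\alpha)$. Taking conjugate functions, we find

$$\operatorname{Re}Z(e^{i\theta})=x_\alpha-\varrho(\cos\alpha-\cos\theta)_+,$$

$$\operatorname{Im}Z(e^{i\theta})=\varrho\beta\sin\theta+\frac\varrho\pi\int_0^\alpha\log\Big|\frac{\sin\frac{\theta+\phi}2}{\sin\frac{\theta-\phi}2}\Big|\sin\phi\,d\phi .$$

The imaginary part is positive on $(0,\pi)$. Its derivative is negative at $\pi$ and tends to $-\infty$ as $\theta\to\alpha$. So $\Gamma$ is a simple nonsingular analytic arc. The maximum $y_2$ of the imaginary part over $[0,\alpha]$ exceeds its value $y_1$ at $\alpha$.

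The curve $Z(e^{i\theta})$ winds once around the interior points of $S_0$ and does not wind around the points outside $S_0\cup\Sigma$. By the argument principle, $Z$ omits the former in $|\zeta|>1$ and takes each of the latter exactly once. Since $Z$ is an open map, it is univalent, and its image is $\Omega=\mathbb C\setminus(S_0\cup\Sigma)$.

By the correspondence of boundaries, as $\theta$ runs through $[0,\alpha]$ the point $Z(e^{i\theta})$ climbs the right side of $\Sigma$ to the height $y_2$. It then descends the left side to the height $y_1$.

### A.2 The Equilibrium Conditions

Regard $F=\varrho(\zeta+\zeta^{-1}-2g_0/\beta)$ as a function of $z=Z(\zeta)$. The choice of $\varrho$ gives $F-(1+t)z=1/z+O(z^{-2})$. Hence there is a real harmonic function $v$ in $\Omega$ with $\partial v=F-(1+t)z$ and $v=\log|z|^2+O(1)$ at infinity. The function $u=V_t-v$ satisfies

$$u_x=2(2x-\operatorname{Re}F),\qquad u_y=2\operatorname{Im}F .$$

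At $Z(e^{i\theta})$ this gives $u_x=-4\varrho g(\theta)$ and $u_y=0$. So $u$ is constant on $\partial\Omega$. We normalize this constant to be zero and extend $u$ by zero to $S_0\cup\Sigma$.

In $\Omega$ the derivative $u_y$ has the sign of $y$. On the real axis to the left of $S_0$ we have $\zeta<-1$ and

$$u_x=2\varrho\Big(\beta(\zeta-\zeta^{-1})-2\sum_kg_k\zeta^{-k}\Big)<0,$$

because the sum is a Poisson integral of $g\ge0$. Thus $u>0$ on that ray. Moving vertically from a point of $\Omega\cap D_\alpha$ towards the real axis, we reach this ray or $\partial\Omega$. Therefore $u>0$ in $\Omega\cap D_\alpha$.

The gradient of $u$ is locally bounded and is continuous across $\Gamma$. Across $\Sigma$, the $x$-derivative of $V_t-u$ jumps by $4\varrho(g(\theta_+)-g(\theta_-))$. Here $\theta_+$ and $\theta_-$ are the parameters of the right and the left side, and we put $\theta_-=\alpha$ when $|y|<y_1$. Since $|\theta_+|<|\theta_-|\le\alpha$, the jump is positive for $|y|<y_2$.

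It follows that $V_t-u$ is subharmonic. Up to a constant it is the potential of a probability measure on $S_0\cup\Sigma$. By (F1) it equals $\check V$, and $S=S_0\cup\Sigma$.

Away from the four exceptional points, $u$ is analytic up to $\Sigma$ from both sides by reflection. On the left side of $\Sigma$, for $y_1<|y|<y_2$, we have $u_x=-4\varrho g(\theta_-)<0$. This gives all the conditions of Definition 7.2. ∎
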